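# Online Rebalancing of Shared Mobility Systems without Submodularity: Hardness, and Near-Optimal Learning under Smooth Destinations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where to place a fleet overnight so as to serve the most trips, when vehicles are reused during the day and demand changes from day to day. Sessa et al. (2021) treat this objective as DR-submodular. We show that it is not. For a day of $H\ge14$ periods, it is NP-hard to serve more than a $13/H$ fraction of the optimum, even when all trips are known. Ignoring reuse already gives $1/H$.

Our main result removes this barrier when destinations are *smooth*: they are independent, and no trip ends in a region with probability above $Z$ times that region's share of peak demand. An oblivious adversary chooses all origins, times and destination laws, and these laws are never revealed. Users do not walk between regions. For fixed $H$, $Z$ and $\varepsilon$, we give a polynomial-time algorithm that observes only completed trips and whose expected daily regret against the best fixed allocation is at most $\varepsilon$ times total peak demand. The number of days it needs does not depend on the numbers of regions, vehicles or users. This number is exponential in a polynomial of $H,Z,1/\varepsilon$, and we prove that exponential dependence on $1/\varepsilon$ is necessary. It becomes polynomial if unserved requests are also logged.

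## 1. Introduction

In many allocation problems, the allocated units move once they are used. A shared bicycle placed in one region may serve a morning trip there and an evening trip across town. Its value depends on the whole day's demand and on the positions of all other bicycles.

Sessa, Bogunovic, Krause and Kamgarpour (2021) proposed to learn the overnight placement of a Shared Mobility System (SMS) online, with these network effects included. They design a game among trucks and obtain at least half of the optimum asymptotically, provided that the welfare is monotone DR-submodular and has bounded kernel norm. Their Appendix C argues that the number of served trips is DR-submodular.

That argument has a gap. When the fleet is larger, an additional vehicle leaves later, but it may leave for a better place. We therefore ask what can be guaranteed for the trip count itself. In the worst case, very little can. If destinations are sufficiently spread out, however, one can approach the *full* optimum, with neither submodularity nor a kernel.

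### 1.1. Related work

**Online submodular allocation.** The ratio $1-1/e$ is now attainable with adversarial bandit feedback under matroid constraints (Wan & Zhang, 2026; Quinn & Aggarwal, 2026). These guarantees need diminishing returns, so they do not apply to the trip count. Treating every allocation as an arm avoids that assumption, but the number of arms is exponential in the size of the system.

**Rebalancing of SMSs.** Freund et al. (2022) optimize a station-level objective in which arrivals are exogenous. Jian et al. (2016) include downstream effects through simulation-based heuristics. Costa & Silvestri (2021) use a diffusion model to spread vehicles across a city. Banerjee et al. (2022) and Elmachtoub & Shi (2026) give guarantees for controlled systems in steady state. Jiang et al. (2025) learn repositioning policies from censored demand in a model with divisible inventory. We know of no earlier efficient, near-optimal method for overnight placement with reuse and adversarial time-dependent routing.

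**Smoothed analysis and dense problems.** Our adversary has bounded densities, as in Haghtalab et al. (2021). Approximation schemes for dense problems (Arora et al., 1999; Frieze & Kannan, 1999) have access to the dense instance. We see only a sparse, censored sample of a different instance each day. We borrow search in a leading eigenspace (Kolla, 2011), denoising by Grothendieck's inequality (Guédon & Vershynin, 2016), and Poisson approximation in the style of Barbour et al. (1992). Comparing two decisions along the trajectory of just one of them is familiar from imitation learning (Ross et al., 2011).

### 1.2. Contributions

- We show that the trip count is not DR-submodular and determine its worst-case approximability up to a factor of 13 (Thm 1).
- For smooth destinations and a bounded number of periods, we give an online additive approximation scheme that uses only completed trips. Its learning time is independent of the size of the system (Thm 2).
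- We prove an exponential separation, in $1/\varepsilon$, between observing completed trips and observing all requests (Thms 2 and 3).

### 1.3. Notation

We write $[n]=\{1,\dots,n\}$, $e_v$ for a unit vector, and $|x|=\sum_r x_r$. For a matrix $M$, let
$$\|M\|_{\infty\to1}=\max\{v^\top Mw:\|v\|_\infty,\|w\|_\infty\le1\}.$$

## 2. Problem formulation

There are $R$ regions and $B$ vehicles. Before day $t$, the operator chooses an allocation $x_t\in\mathcal X=\{x\in\mathbb Z_{\ge0}^R:|x|\le B\}$.

A day has $H$ periods. A *request* $j$ has an origin, a period $h_j\in[H]$, and a *landing* $Y_j=(s,h')$ with $h_j<h'\le H+1$. Requests are processed in chronological order, with a given order inside each period. If the origin holds a vehicle, the request is served, and the vehicle becomes available in region $s$ at the start of period $h'$. Otherwise the request is lost. Regions have unlimited parking, and users do not walk between them.

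The day's list of requests, with their landings, is its *trace* $z_t$. The welfare $\gamma(x,z_t)$ is the number of requests served.

The operator knows integers $\kappa_r\ge1$ that bound the daily number of requests from region $r$. We call $D=\sum_r\kappa_r$ the *total peak demand*. Before play begins, an adversary fixes every day's ordered requests and a law $\pi_j$ for each landing. All landings are then drawn independently.

**Def 1 (Smooth destinations).** *The demand is $Z$-smooth, for $Z\ge1$, if for every request $j$ and region $s$,*
$$\Pr[Y_j\text{ lies in region }s]\le Z\kappa_s/D.$$

For example, if all $\kappa_s$ are equal, each destination may be uniform on any tenth of the regions, with $Z=10$. That tenth may differ from request to request. Every deterministic trace is $D$-smooth. The operator knows $Z$ but not the laws $\pi_j$.

**Feedback.** With *trip feedback*, the operator sees the ordered list of served requests and their landings after each day. With *log feedback*, it sees the whole trace.

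**Performance benchmark.** As in Sessa et al. (2021), we compare with
$$\mathrm{OPT}=\max_{x\in\mathcal X}\sum_{t=1}^T\gamma(x,z_t).$$

## 3. Limits of submodularity

Take three regions: a source, a loop and a dump. In period 1, the loop has two requests to the dump. The source then has one request to the dump, followed by one to the loop. In each later period, the loop has one round trip. All trips last one period.

One vehicle at the source serves one trip, while two serve $H+1$. The second vehicle is worth $H$ times the first, so DR-submodularity fails for $H\ge2$. The example also applies to the simulator of Sessa et al. (2021), with the regions placed beyond walking distance. It is $3$-smooth if every $\kappa_r=H+1$, so smoothness does not restore submodularity.

Now let two trucks carry one vehicle each and receive the total welfare as their reward. If both choose the loop, neither has any regret, yet they obtain only $2/(H+1)$ of the optimum. This does not contradict the theorems of Sessa et al., which assume submodularity. It shows that the application falls outside them.

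The next theorem, proved in Appendix A, shows that no other efficient method can recover a constant ratio unless P = NP.

**Thm 1.** *Consider a single day with a known trace.*

1. *A $1/H$-approximation can be computed in polynomial time.*
2. *For every fixed $H\ge14$, it is NP-hard to distinguish the following cases, even when $D=O_H(B)$:*
   - *some allocation of $B$ vehicles serves at least $HB/4$ trips;*
   - *for every $A\ge1$, every allocation of at most $AB$ vehicles serves at most $13AB/4$ trips.*

## 4. Proposed approach

We maintain a pool of randomized allocations and select among them with a no-regret algorithm. We enlarge the pool using statistics on which trips end together.

Given $\varepsilon\in(0,1)$, set
$$\theta=\frac{\varepsilon}{24H},\qquad \beta=\frac{\varepsilon}{18H^2},\qquad \tau=\frac Z{\theta^2},\qquad \delta=\frac{\beta^2\theta^6}{64HZ^2},$$
$$J=\lceil4\tau/\beta^2\rceil,\qquad K=\lceil12J/\varepsilon\rceil,\qquad L=72ZJ,\qquad n=\lceil144LJ\rceil^2.$$
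We assume $D\ge1/\delta$ and $B\ge2\theta D$. The other cases are simple and are handled in Appendix B.5.

### 4.1. Candidates

Call region $r$ *heavy* if $\kappa_r>\delta D$, and *light* otherwise. There are fewer than $1/\delta$ heavy regions. A *slot* is a pair $c=(r,\ell)$ with $r$ light and $\ell\in[\kappa_r]$. There are at most $D$ slots.

A *candidate* is a pair $(y,u)$. The vector $y$ gives each heavy region a multiple of $\lceil\theta\kappa_r\rceil$ in $[0,\kappa_r]$. The vector $u$ lies in the polytope
$$\mathcal U_y=\{u:\ 1\ge u_{r,1}\ge\dots\ge u_{r,\kappa_r}\ge\theta\ \text{ for light }r,\quad |y|+|u|\le B-\theta D\}.$$

To play a candidate, use $y$ on the heavy regions. Draw the light stocks $x_r\in\{0,\dots,\kappa_r\}$ independently, with $\Pr[x_r\ge\ell]=u_{r,\ell}$. If $|x|>B$, the draw *overflows* and we deploy nothing. Since $\operatorname{Var}|x|\le\delta D^2$, Chebyshev's inequality gives
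$$\Pr[\text{overflow}]\le\delta/\theta^2.\tag{1}$$

### 4.2. Marginal trips and collisions

Fix the arrivals that region $r$ received during the day, and replay that region alone. With initial stock $\ell$, it serves the same requests as with stock $\ell-1$, plus at most one (Lemma 1). We call this the *marginal request* of slot $(r,\ell)$.

A slot is *occupied* if $\ell\le x_r$. Marginal requests of occupied slots can be computed from trip feedback. Indeed, a request lost with stock $x_r$ is also lost with any smaller stock, so it can be omitted from the replay.

The *cell* of a request is $(h_j,Y_j)=(h,s,h')$. Suppose that distinct occupied slots $c,c'$ have their marginal requests in the same cell $(h,s,h')$, and that $N$ occupied slots in total have their marginal requests there. Set
$$\widehat G_{cc'}=\frac1{u_cu_{c'}}\cdot\frac{L}{\max\{N,L\kappa_s\}}.\tag{2}$$
All other entries are zero. On overflow, $\widehat G=0$.

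We remove sampling noise from these *collision matrices* by semidefinite programming. Let $\|M\|_{\rm sdp}$ be the maximum of $\sum M_{cc'}\langle p_c,q_{c'}\rangle$ over unit vectors $p_c,q_{c'}$. Grothendieck's inequality (see Alon & Naor, 2006) states that
$$\|M\|_{\infty\to1}\le\|M\|_{\rm sdp}\le1.8\,\|M\|_{\infty\to1}.\tag{3}$$

**Algorithm 1: Collision-guided search**

Start with the pool of all $(y,\theta\mathbf 1)$ with $|y|\le B-2\theta D$. Run $K$ epochs of $T_0=\lfloor T/K\rfloor$ days, and play arbitrarily on leftover days. In each epoch:

1. Give each candidate $n$ uniformly random distinct *sample days*. With trip feedback, use disjoint days and play the candidate on its days. With log feedback, simulate it on those days' traces.
2. On the other days, select candidates by Exp3 with rewards $\gamma/D$. With log feedback, use Hedge on all days, simulating every candidate.
3. For each candidate $(y,u)$, average its $n$ collision matrices to obtain $\widehat G_{\rm av}$. Minimize $\|M-\widehat G_{\rm av}\|_{\rm sdp}$ over $M\succeq0$ with $\operatorname{tr}M\le\tau$, to additive accuracy $\beta^2D/40$.
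4. For each of the top $J$ orthonormal eigenvectors $v$ of $M$, add the two candidates $\big(y,\operatorname{Proj}_{\mathcal U_y}(u\pm\sqrt{D/J}\,v)\big)$. Keep all old candidates.

Step 3 is a semidefinite program once $\|\cdot\|_{\rm sdp}$ is written in its dual form. We count arithmetic operations, and treat eigenvectors and Euclidean projections as exact.

## 5. Guarantees

**Thm 2.** *There is a polynomial $P=P(H,Z,1/\varepsilon)$ with the following property. In the setup of Section 2, with $Z$-smooth demand, Algorithm 1 satisfies*
$$\mathbb E\sum_{t=1}^T\gamma(x_t,z_t)\ \ge\ \mathbb E[\mathrm{OPT}]-\varepsilon DT$$
*for every $T\ge2^P$ with trip feedback, and for every $T\ge P$ with log feedback. It uses $2^P\operatorname{poly}(D)$ operations per day.*

If the best allocation serves a fraction $c$ of total peak demand on average, the ratio is $1-\varepsilon/c$. The required horizon does not depend on $R$, $B$ or $D$.

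With log feedback, the running time cannot also be made polynomial in $Z$ unless NP = RP. Otherwise, repeating a trace from Thm 1 for polynomially many days would distinguish its two cases.

The proof, in Appendix B, rests on one inequality. Fix a day and a heavy part $y$. Let $\Gamma(u)$ be the expected trip count of $(y,u)$, ignoring the overflow rule. On vectors indexed by cells, use the inner product
$$\langle f,g\rangle_\kappa=\sum_{(h,s,h')}\frac{f(h,s,h')\,g(h,s,h')}{\kappa_s}.$$
Let $\bar\pi_j$ be the law of the cell of request $j$. In a play of $(y,u)$, put $d_c=\bar\pi_j$ if $j$ is the marginal request of slot $c$, and $d_c=0$ if there is none. Define
$$\omega_c=\frac{\mathbf 1[c\text{ occupied}]}{u_c},\qquad G_{cc'}=\omega_c\omega_{c'}\langle d_c,d_{c'}\rangle_\kappa,$$
with $G=0$ on overflow. Smoothness gives $\|\bar\pi_j\|_\kappa^2\le Z/D$. Hence
$$G\succeq0,\qquad 0\le G_{cc'}\le\tau/D,\qquad \operatorname{tr}G\le\tau.\tag{4}$$

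**Proposition 1.** *Under the assumptions of Thm 2 and Section 4, let $u,u^\star\in\mathcal U_y$ and $w=u-u^\star$. If $G$ is generated by playing $(y,u)$, then*
$$|\Gamma(u)-\Gamma(u^\star)|\le H^2D\Big(\mathbb E\sqrt{w^\top Gw/D}+\beta\Big).$$

This holds however far $u^\star$ is from $u$, although $G$ depends only on $u$. So even at a poor local optimum, the direction to a much better allocation correlates with a leading eigenvector of $\mathbb EG$. By (4), only a bounded number of eigenvectors matter.

The exponential horizon under trip feedback cannot be avoided.

**Thm 3.** *For every positive multiple $m$ of 4, there is a system with $H=3$ and $D=5m$ for which the following holds. For every algorithm with trip feedback and every $T\le\frac12\binom m{m/2}$, some $5$-smooth demand sequence forces expected regret at least $DT/(20m)$.*

Thus accuracy $\varepsilon$ needs $2^{\Omega(1/\varepsilon)}$ days, even with unlimited computation.

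## 6. Stronger benchmark: Context-dependent allocations

Suppose that each day carries one of $C$ contexts, fixed in advance and revealed before the allocation is chosen. Let $\mathrm{OPT}_c$ be the welfare of the best map from contexts to allocations, and let $T_\star$ be the horizon required by Thm 2.

**Corollary 1.** *Under the assumptions of Thm 2, expected welfare at least $\mathbb E[\mathrm{OPT}_c]-\varepsilon DT-CDT_\star$ is attainable.*

*Proof.* Run one copy of the algorithm per context, and restart it after every $T_\star$ days of that context. Apply Thm 2 to each complete block. Each context has at most one incomplete block, which loses at most $DT_\star$. □

## 7. Conclusion

The number of trips served by an SMS is not submodular, and in the worst case ignoring reuse is optimal up to a constant factor among efficient methods. With smooth destinations and a bounded number of periods, the optimum can be approached from completed trips alone, in a number of days independent of system size.

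These results concern what is possible in principle. The algorithm is centralized, its constants are far too large for deployment, and we report no experiments. Walking between regions, dock capacities and adaptive adversaries remain open.

# Supplementary Material

## A. Proof of Thm 1

**Part 1.** Let $n_r$ be the number of requests from region $r$, and let $g(x)=\sum_r\min\{x_r,n_r\}$. Region $r$ serves at least $\min\{x_r,n_r\}$ requests. Truncating each $x_r$ at $n_r$ changes no outcome, and each vehicle makes at most $H$ trips. Hence $g\le\gamma\le Hg$. The function $g$ can be maximized greedily.

**Part 2.** We use the hardness of Label Cover (Arora et al., 1998; Raz, 1998). For each $\sigma>0$, there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a bipartite graph with $m$ edges and a map $p_e:\Sigma\to\Sigma$ for each edge $e=(v,v')$. A labeling satisfies $e$ if $p_e$ sends the label of $v$ to that of $v'$. One must decide whether some labeling satisfies all edges, or every labeling satisfies at most $\sigma m$.

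Take $\sigma=1/(108H^3)$ and $B=4m$. Create a dump, and a *label region* $(v,a)$ for each vertex $v$ and label $a$. Each edge $e$ owns one *loop*, and for each $b\in\Sigma$ a *merge* $(e,b)$ and a *gate* $[e,b]$. All trips last one period. The requests are as follows.

- **Period 1.** Each region owned by an edge has $12H$ requests to the dump. Each label region $(v,a)$ has $\deg(v)$ requests to the dump, followed by one request per incident edge $e$. That request goes to the merge $(e,p_e(a))$ if $v$ is the left endpoint, and to the gate $[e,a]$ otherwise.
- **Period 2.** Each merge $(e,b)$ has one request to the gate $[e,b]$.
- **Period 3.** Each gate has one request to the dump, followed by one to its edge's loop.
- **Periods $4,\dots,H$.** Each loop has one round trip per period.

Let $\kappa_r$ be the number of requests from $r$, or 1 for the dump. Then $D=O_H(B)$.

Suppose a labeling satisfies all edges. Put $2\deg(v)$ vehicles in the region of each vertex's label, which uses $4m$ vehicles. For every edge, one gate then holds two vehicles in period 3. The total number of trips is $4m+m+2m+(H-3)m\ge HB/4$.

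Now suppose every labeling satisfies at most $\sigma m$ edges, and let $|x|\le4Am$. Periods 1–3 contain at most $12Am$ trips. Define lists $\Lambda(v)=\{a:x_{(v,a)}>\deg(v)\}$. Then
$$\sum_{(v,v')}\big(|\Lambda(v)|+|\Lambda(v')|\big)=\sum_v\deg(v)|\Lambda(v)|\le4Am.$$

At most $Am/(3H)$ edges own a region with initial stock above $12H$. At most $Am/(3H)$ edges have $|\Lambda(v)|+|\Lambda(v')|>12H$.

Consider any other edge $e=(v,v')$ whose loop holds a vehicle after period 3. Its regions lost their initial stock in period 1. One of its gates must therefore have received a vehicle from both sides. So $p_e(a)\in\Lambda(v')$ for some $a\in\Lambda(v)$.

Choosing labels uniformly from the nonempty lists satisfies such an edge with probability at least $1/(36H^2)$. There are thus at most $36H^2\sigma m=m/(3H)$ such edges.

Altogether at most $Am/H$ loops are active, and they contribute at most $Am$ trips. The total is at most $13Am=13AB/4$. □

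## B. Supplementary material for Section 5

### B.1. The effect of extra vehicles

**Lemma 1.**

*(i) Fix the requests and arrivals of one region. Adding one vehicle, initially or as an arrival, keeps all served requests served and adds at most one.*

*(ii) Fix a trace. Adding $k$ vehicles, at any places and times, keeps all served requests served and adds at most $k$ per period.*

*Proof.* (i) After the addition, the larger run has one more vehicle in stock until the smaller run first loses a request. The larger run serves that request, and the two runs agree afterwards.

(ii) By (i) and induction over periods, the larger run has at least as many arrivals and as much stock everywhere, and it serves every request that the smaller run serves. Vehicles are conserved, so extra stock plus extra trips in progress is at most $k$. Every extra trip begun in a period is still in progress at the end of that period. □

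### B.2. Smooth landings are determined by their mean

**Lemma 2.** *Let $X$ and $X'$ each be the count vector of at most $D$ independent $Z$-smooth landings. There is a coupling with*
$$\mathbb E\|X-X'\|_1\le\|\mathbb EX-\mathbb EX'\|_1+\zeta,\qquad \zeta=\tfrac83\sqrt{HZD}.$$

*Proof.* Write $X=\sum_je_{Y_j}$ and $\lambda=\sum_j\pi_j$. Let $P_\mu$ have independent Poisson coordinates with means $\mu$. The vectors $P_\lambda$ and $P_{\lambda'}$ can be coupled at expected distance $\|\lambda-\lambda'\|_1$. By Kantorovich duality and the triangle inequality, it suffices to prove
$$|\mathbb Eg(X)-\mathbb Eg(P_\lambda)|\le\zeta/2$$
for every $g$ that is 1-Lipschitz in $\ell_1$.

For $t\in[0,1]$, let $X_t=\sum_jI_je_{Y_j}+P_{(1-t)\lambda}$, where the $I_j$ are Bernoulli$(t)$ and all variables are independent. Let $X_t^{-j}$ omit the $j$th summand. Put
$$g_j(\xi)=\sum_v\pi_j(v)\big(g(\xi+e_v)-g(\xi)\big)\in[-1,1].$$
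Differentiating in the Bernoulli and Poisson parameters gives
$$\frac d{dt}\mathbb Eg(X_t)=\sum_j\mathbb E\big[g_j(X_t^{-j})-g_j(X_t)\big]=t\sum_j\mathbb E\big[g_j(X_t^{-j})-g_j(X_t^{-j}+e_{Y_j})\big].$$

Let $t<1$ and $\mu=(1-t)\lambda$, and restrict sums over $v$ to the support of $\lambda$. The law of $P_\mu+e_{Y_j}$ has density $\sum_v\pi_j(v)P_\mu(v)/\mu(v)$ with respect to the law of $P_\mu$. This density has mean 1 and variance $\sum_v\pi_j(v)^2/\mu(v)$. Two applications of Cauchy–Schwarz give
$$\Big|\frac d{dt}\mathbb Eg(X_t)\Big|\le\frac t{\sqrt{1-t}}\sum_j\Big(\sum_v\frac{\pi_j(v)^2}{\lambda(v)}\Big)^{1/2}\le\frac t{\sqrt{1-t}}\Big(D\sum_v\max_j\pi_j(v)\Big)^{1/2}.$$
By smoothness, the last sum is at most $HZ$. Finally, $\int_0^1t(1-t)^{-1/2}\,dt=4/3$. □

### B.3. Proof of Proposition 1

For an array $a$ of arrivals, let $a_r$ be its part in region $r$. Let $\phi_r(\ell,a)$ be the sum of $\bar\pi_j$ over the requests that $r$ serves with stock $\ell$ and arrivals $a_r$. Put $\phi(x,a)=\sum_r\phi_r(x_r,a)$, and let $\phi^h$ be its part with departure period $h$.

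By Lemma 1(i), adding or removing one arrival changes $\phi_r(\ell,a)$ by at most one term $\bar\pi_j$.

**Step 1: comparison along one trajectory.** Fix two allocations $x,x'$. Let $a^h$ count the landings of the trips that depart in period $h$ under $x$, and let $a=\sum_ha^h$. Define $b^h$ and $b$ likewise under $x'$.

Given the earlier periods, $a^h$ counts independent landings and has mean $\phi^h(x,a)$. Couple the two runs period by period using Lemma 2. Then
$$\mathbb E\|a^h-b^h\|_1\le\mathbb E\|\phi^h(x,a)-\phi^h(x',a)\|_1+\mathbb E\|\phi^h(x',a)-\phi^h(x',b)\|_1+\zeta.$$

Service up to period $k$ depends only on trips that departed before period $k$. Changing one arrival at a time gives
$$\sum_{h\le k}\|\phi^h(x',a)-\phi^h(x',b)\|_1\le\sum_{h<k}\|a^h-b^h\|_1.$$
So $E_k=\sum_{h\le k}\mathbb E\|a^h-b^h\|_1$ satisfies
$$E_k\le E_{k-1}+\mathbb E\|\phi(x,a)-\phi(x',a)\|_1+H\zeta.$$
The expected trip counts of the two runs differ by at most $E_H$.

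Now draw $x$ from $(y,u)$ and $x'$ from $(y,u^\star)$ independently. Each region has at most $H^2$ cells, so $\|f\|_1\le H\sqrt D\,\|f\|_\kappa$. Therefore
$$|\Gamma(u)-\Gamma(u^\star)|\le H^2\sqrt D\ \mathbb E\|\phi(x,a)-\phi(x',a)\|_\kappa+H^2\zeta.\tag{5}$$
Only the arrivals under $x$ appear in (5).

**Step 2: separating the rounding noise.** For $c=(r,\ell)$, let $\chi_c=\mathbf 1[x_r\ge\ell]$ and $\chi'_c=\mathbf 1[x'_r\ge\ell]$. Put $\xi_c=\chi_cu_c^\star/u_c-\chi'_c$. Then $\chi_c-\chi'_c=\omega_cw_c+\xi_c$, and so
$$\phi(x,a)-\phi(x',a)=\sum_c\omega_cw_cd_c+\sum_{r\text{ light}}\psi_r(a),\tag{6}$$
where
$$\psi_r(a)=\sum_{\ell=1}^{\kappa_r}\xi_{r,\ell}\big(\phi_r(\ell,a)-\phi_r(\ell-1,a)\big).$$

Each $\xi_{r,\ell}$ depends only on $(x_r,x_r')$, has mean zero, and has absolute value at most $1/\theta$. Hence
$$\|\psi_r(a)\|_\kappa\le\frac{\kappa_r}\theta\sqrt{Z/D}.\tag{7}$$

As sequences in $\ell$, both $\chi u^\star$ and $\chi'$ are monotone in $[0,1]$, and $1/u$ is monotone in $[1,1/\theta]$. The sequence $\xi_{r,\cdot}$, padded with a zero at each end, therefore has total variation at most $4/\theta+2\le6/\theta$. Summation by parts gives
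$$\|\psi_r(a)-\psi_r(\tilde a)\|_\kappa\le\frac6\theta\sqrt{Z/D}\ \|a_r-\tilde a_r\|_1.\tag{8}$$

**Step 3: bounding the noise.** Fix distinct light regions $r,r'$. Let $\tilde a$ be the arrivals on the same trace when $x_r$ is replaced by zero. The pair $(x_r,x_r')$ is independent of $(\tilde a,x_{r'},x'_{r'})$, so
$$\mathbb E\langle\psi_r(\tilde a),\psi_{r'}(\tilde a)\rangle_\kappa=0.$$

By Lemma 1(ii), restoring $x_r$ adds at most $H\kappa_r$ trips. Whether request $j$ is one of them is independent of $Y_j$. Smoothness then gives, for every region $s$,
$$\mathbb E\|a_s-\tilde a_s\|_1\le H\kappa_r\cdot Z\kappa_s/D.$$
Replace $\tilde a$ by $a$ in one factor at a time, using (7) and (8). This yields
$$\big|\mathbb E\langle\psi_r(a),\psi_{r'}(a)\rangle_\kappa\big|\le\frac{12HZ^2\kappa_r^2\kappa_{r'}}{\theta^2D^2}.$$
Sum over pairs and use (7) for the diagonal terms. Since $\sum_{r\text{ light}}\kappa_r^2\le\delta D^2$,
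$$\mathbb E\Big\|\sum_r\psi_r(a)\Big\|_\kappa^2\le\frac{13HZ^2\delta D}{\theta^2}.\tag{9}$$

**Step 4: conclusion.** The first sum in (6) has norm $\sqrt{w^\top Gw}$ unless the draw overflows. Its norm is always at most $\sqrt{\tau D}$. Also, $D\ge1/\delta$ gives $\zeta\le3D\sqrt{HZ\delta}$. Combining (1), (5), (6) and (9),
$$\frac{|\Gamma(u)-\Gamma(u^\star)|}{H^2D}\le\mathbb E\sqrt{w^\top Gw/D}+\frac{\sqrt\tau\,\delta}{\theta^2}+\frac{Z\sqrt{13H\delta}}\theta+3\sqrt{HZ\delta}.$$
The last three terms total at most $8Z\sqrt{H\delta}/\theta^3=\beta$. □

### B.4. Estimating the Gram matrix

**Lemma 3.** *Play a fixed candidate independently on any $n$ fixed days. Let $G_{\rm av}$ and $\widehat G_{\rm av}$ be the averages of the resulting matrices. Then*
$$\mathbb E\|\widehat G_{\rm av}-G_{\rm av}\|_{\infty\to1}\le\beta^2D/32.$$

*Proof.* Split each day's matrices by the period of the marginal requests: $G=\sum_hG^h$ and $\widehat G=\sum_h\widehat G^h$. Let $\mathbb E_h$ condition on earlier days, on today's allocation, and on the landings of today's requests from periods before $h$.

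This information determines $G^h$ and the marginal requests in period $h$. Different slots have different marginal requests, and their landings remain independent with laws $\pi_j$.

*Bias.* Suppose two given occupied slots fall in a cell of region $s$. The conditional mean of that cell's count $N$ is at most $2+Z\kappa_s\le3Z\kappa_s$. By Markov's inequality, $N>L\kappa_s$ has conditional probability at most $3Z/L$. Outside that event, the last factor in (2) equals $1/\kappa_s$. So for $c\ne c'$,
$$(1-3Z/L)\,G^h_{cc'}\le\mathbb E_h\widehat G^h_{cc'}\le G^h_{cc'}.$$
By (4), the entries of $G$ sum to at most $\tau D$, and its diagonal sums to at most $\tau\le\tau\delta D$. Thus
$$\Big\|\sum_h\mathbb E_h\widehat G^h-G\Big\|_{\infty\to1}\le\tau D\,(3Z/L+\delta).$$

*Fluctuation.* Fix sign vectors $v,v'$. A cell with $N$ slots contributes $LW/\max\{N,L\kappa_s\}$ to $v^\top\widehat G^hv'$, where $|W|\le N(N-1)/\theta^2$.

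Adding a slot changes $W$ by at most $2N/\theta^2$. For $N\ge1$, it changes the reciprocal of the denominator by at most $1/(N(N+1))$. The contribution therefore changes by at most $3L/\theta^2$. Moving one landing affects two cells, so it changes the total by at most $b=6L/\theta^2$.

There are at most $nD$ marginal requests over all days and periods. Apply the bounded-differences moment bound conditionally, period by period. The martingale sum
$$Q=\sum_{\text{days}}\sum_hv^\top\big(\widehat G^h-\mathbb E_h\widehat G^h\big)v'$$
then satisfies $\mathbb Ee^{\lambda Q}\le e^{\lambda^2nDb^2/8}$ for all $\lambda$. Its expected maximum over the at most $4^D$ sign pairs is at most $bD\sqrt n$.

Divide by $n$ and add the bias. The result is at most
$$\tau D\big(3Z/L+\delta+6L/\sqrt n\big).$$
By the choice of parameters, each of the three terms contributes at most $\beta^2D/96$. □

### B.5. Proof of Thm 2

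The pool never has more than
$$S=(1+1/\theta)^{1/\delta}(2J+1)^K$$
candidates, and $\ln S$ is polynomially bounded in $H,Z,1/\varepsilon$. This gives the running time.

Over at most $T_0$ rounds with rewards in $[0,1]$, Exp3 has expected regret at most $3\sqrt{T_0S\ln S}$ (Auer et al., 2002). Hedge has regret at most $\sqrt{T_0\ln S}$ (Cesa-Bianchi & Lugosi, 2006).

Stock above $\kappa_r$ is useless, so at most $\prod_r(\kappa_r+1)\le2^D$ allocations matter. If $D<1/\delta$, run Exp3 or Hedge directly on these, of which there are at most $S$. If $B<2\theta D$, then $\mathrm{OPT}\le HBT\le\varepsilon DT$ and any allocation suffices. Assume from now on that neither case holds.

**The comparator.** Let $x^\star$, with $x^\star_r\le\kappa_r$, maximize the expected cumulative welfare.

Changing one landing changes a day's welfare by at most $H$. To see this, compare both outcomes with the run in which that vehicle disappears, and apply Lemma 1(ii). Bounded differences over at most $DT$ landings, maximized over $2^D$ allocations, give
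$$\mathbb E[\mathrm{OPT}]\le\sum_t\mathbb E\gamma(x^\star,z_t)+HD\sqrt T.\tag{10}$$

Remove at most $\lceil2\theta D\rceil\le3\theta D$ vehicles from $x^\star$, so that at most $B-2\theta D$ remain. Round the heavy stocks down to their grids, which removes at most $\theta D$ more. Call the result $x^\circ$ and its heavy part $y^\star$.

Set $u^\star_{r,\ell}=1$ for $\ell\le x^\circ_r$, and $u^\star_{r,\ell}=\theta$ otherwise. Then $u^\star\in\mathcal U_{y^\star}$, and $y^\star$ occurs in the initial pool. Every draw from $(y^\star,u^\star)$ dominates $x^\circ$. Writing $\Gamma_t$ for $\Gamma$ on day $t$, Lemma 1(ii) gives
$$\Gamma_t(u^\star)\ge\mathbb E\gamma(x^\star,z_t)-4\theta HD.\tag{11}$$

**Bad epochs make progress.** Condition on the history at the start of an epoch. Among the candidates with heavy part $y^\star$, let $u$ be closest to $u^\star$ in Euclidean norm, and put $w=u-u^\star$. Call the epoch *bad* if its average of $\Gamma_t(u^\star)-\Gamma_t(u)$ exceeds $3H^2\beta D$. Since the adversary is oblivious, the history determines whether the epoch is bad.

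Consider a bad epoch. By Proposition 1, the variables $q_t=\sqrt{w^\top G_tw/D}\in[0,\sqrt\tau]$ have average expectation at least $2\beta$. Their mean over the $n$ sample days has variance at most $\tau/n\le\beta^2/4$, because sampling without replacement gives nonpositive covariances.

By Chebyshev's inequality, this mean is at least $\beta$ with probability at least $3/4$. In that case, Jensen's inequality gives
$$w^\top G_{\rm av}w\ge\beta^2D.\tag{12}$$
By Lemma 3 and Markov's inequality, with probability at least $3/4$,
$$\|\widehat G_{\rm av}-G_{\rm av}\|_{\infty\to1}\le\beta^2D/8.\tag{13}$$

Suppose both events hold, which has probability at least $1/2$. By (4), $G_{\rm av}$ is feasible in step 3. So (3) and (13) give
$$\|M-\widehat G_{\rm av}\|_{\infty\to1}\le1.8\,\beta^2D/8+\beta^2D/40=\beta^2D/4.$$
Since $\|w\|_\infty\le1$, combining this with (12) and (13) gives $w^\top Mw\ge\beta^2D/2$.

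Eigenvalues beyond the first $J$ are at most $\tau/J\le\beta^2/4$. As $\|w\|_2^2\le D$, they contribute at most $\beta^2D/4$ to $w^\top Mw$. The first $J$ eigenvalues sum to at most $\tau$. Hence one of their eigenvectors $v$ satisfies
$$\langle v,w\rangle^2\ge\frac{\beta^2D}{4\tau}\ge\frac DJ.$$

For the appropriate sign, $\|w\pm\sqrt{D/J}\,v\|_2^2\le\|w\|_2^2-D/J$. Projection onto $\mathcal U_{y^\star}$ cannot increase the distance to $u^\star$. Step 4 therefore lowers the pool's squared distance to $u^\star$ by at least $D/J$.

This squared distance starts at no more than $D$ and never increases, so such progress occurs at most $J$ times. Each bad epoch makes progress with conditional probability at least $1/2$. The expected number of bad epochs is thus at most $2J$.

**Total regret.** In each epoch, we compete with the closest candidate up to an average daily loss of $\rho D$, where
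$$\rho=\begin{cases}nS/T_0+3\sqrt{S\ln S/T_0}&\text{with trip feedback and }T_0\ge nS,\\[2pt] \sqrt{\ln S/T_0}&\text{with log feedback and }T_0\ge n.\end{cases}$$
Charge $D$ for each day of a bad epoch and for each leftover day. By (1), (10) and (11), the expected regret divided by $DT$ is at most
$$\Big(4\theta H+3H^2\beta+\frac{2J}K\Big)+\frac\delta{\theta^2}+\Big(\frac H{\sqrt T}+\frac KT+\rho\Big).$$
The first group is at most $\varepsilon/2$, and $\delta/\theta^2\le\varepsilon/4$. For a suitable polynomial $P$, the last group is at most $\varepsilon/4$ once $T\ge2^P$ with trip feedback, or $T\ge P$ with log feedback. □

### B.6. Proof of Thm 3

Let $B=m/2$. There are $m$ sources with $\kappa_r=1$. Four further regions have $\kappa_r=m$: hubs 0 and 1, a bonus region and a dump. A day is specified by bits $b_1,\dots,b_m$, and all trips last one period.

- **Period 1.** Each hub and the bonus region have $B$ requests to the dump. Source $r$ has one request to hub $b_r$.
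- **Period 2.** Each hub has $B$ requests, which go alternately to the dump and to the bonus region, starting with the dump.
- **Period 3.** The bonus region has $B$ requests to the dump.

Here $D=5m$ and every destination has $\kappa_s=m$, so all these traces are $5$-smooth.

Choose a hidden set $U$ of $B$ sources uniformly at random. Each day, draw the bits independently of other days, uniformly subject to $\sum_{r\in U}b_r$ being even.

Suppose an allocation stocks $k$ distinct sources, of which $k_i$ point to hub $i$. It serves at most
$$B+k+\lfloor k_0/2\rfloor+\lfloor k_1/2\rfloor$$
trips, with equality if $k=B$. Since $B$ is even, stocking exactly $U$ always serves $5B/2$ trips.

Under any other allocation, the stocked sources do not contain $U$, so their bits are independent and uniform. If $k=B$, both counts are odd with probability $1/2$, and one trip is then lost. If $k<B$, at least one trip is lost. The expected loss is at least $1/2$ in either case.

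Trip feedback depends only on the allocation and on the bits of the stocked sources. Until the algorithm first stocks $U$, its run can therefore be coupled with a run on fully uniform bits, which is independent of $U$. It stocks $U$ within $T$ days with probability at most $T/\binom m{m/2}\le1/2$.

The expected regret is thus at least $T/4=DT/(20m)$. By averaging, some fixed sequence of traces forces this regret. □
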